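# Nearly tight buffer bounds for multi-supplier lot sizing with capacities, minimum order quantities and dynamic time windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a buyer who obtains one item from $m$ suppliers over $T$ periods. Each contract bounds, from below and from above, both the size of an order and the time between two orders. We ask how much buffer stock is needed to turn a solution of the linear relaxation into a plan that honours every contract. We assume that each time window has relative width at least $\varepsilon$ and that the relaxed solution leaves a fixed fraction of each window unused at both ends. We also assume that the ratio of minimum to maximum order size takes a bounded number of values, or that the relaxed solution keeps a fixed margin above the minimum sizes.

A randomized polynomial time algorithm then needs a buffer of only $O(\varepsilon^{-1/2}\log(2/\varepsilon))$ times the largest capacity, for any demands, any $m$ and any $T$. The exponent $1/2$ is optimal. If the order sizes also keep a fixed margin on both sides, the worst-case buffer falls to $\Theta(\log(2/\varepsilon))$. No bound independent of $m$ and $T$ holds without the time margin, or with static windows of $\pm10\%$ of the order cycle.

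**Keywords:** Lot-sizing, stability contract, dynamic time window, minimum order quantity, rounding, discrepancy

## 1 Introduction

The subject of this paper is single-item lot sizing with many suppliers, each bound by a stability contract. Under such a contract, an order lies between a minimum order quantity (MOQ) $L$ and a capacity $U$. Moreover, the number of idle periods between two orders lies between $Q$ and $R$. This last requirement is a dynamic time window (DTW), since the admissible dates move with the previous order. It differs from static windows, such as those of Lee *et al.* [10], which are fixed in advance. Hellion, Mangione and Penz [5] introduced these contracts as a model of long-term partnerships. The suppliers gain regularity, and the buyer pays for it in stock. We ask how large this stock must be when many different contracts feed one warehouse.

With one supplier, the planning problem can be solved exactly. Florian and Klein [2] treated constant capacities and Hellion *et al.* [3] added the MOQ. The same authors [4] gave an $O(T^9)$ algorithm with DTW, and their model is our starting point. Without DTW, Koca *et al.* [8] handled piecewise concave costs, and Papadopoulos [12] recently reduced the running time by Monge matrix searching. Kulkarni and Bansal [9] considered several capacity modules. The exponents of these algorithms grow with the number of breakpoints or modules. Indeed, with many suppliers the problem contains Subset Sum.

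It is therefore natural to round the linear relaxation. General tools give errors that grow with the instance. Independent rounding [14] loses about $\sqrt{m\log T}$ lots, and the Shapley–Folkman lemma [16] may leave $T$ suppliers fractional. The closest inventory literature concerns the staggering of deliveries. Homer [7] showed how to phase deliveries that share a common cycle, and Hochbaum and Rao [6] studied the choice of offsets for different fixed cycles. With fixed cycles, however, even the best offsets can leave a fluctuation proportional to $m$ (Theorem 4).

We show that dynamic windows remove the dependence on both $m$ and $T$. We know of no earlier bound of this kind. Suppose that:

- the windows have relative width at least $\varepsilon$;
- the ratios $L/U$ take $k$ values;
- the relaxed solution avoids a fraction $\eta>0$ of each window at both ends, and keeps a relative margin $\delta\ge0$ on order sizes.

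Then it can be rounded with an inventory error, measured in units of the largest capacity, of
$$O\!\left(k\,\min\Big\{\frac1{\eta\sqrt\varepsilon},\frac1\delta\Big\}\log\frac2{\eta\varepsilon}\right).$$
The demands are arbitrary, and the suppliers' capacities and frequencies may differ by any number of orders of magnitude. The dependence on $k$ can be traded for a margin on the MOQ (Corollary 1). For fixed $k$ and $\eta$, the bound is optimal up to its logarithmic factor, uniformly in $\varepsilon$ and $\delta$. If $\delta>0$ is also fixed, it is optimal up to a constant.

Section 2 states the model. Section 3 builds the algorithm and proves the upper bound. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Problem description and notations

### 2.1 Description

A demand $d_t$ occurs in each period $t=1,\dots,T$. Supplier $i\in\{1,\dots,m\}$ has a contract $(L_i,U_i,Q_i,R_i)$, with $0\le L_i\le U_i$, $U_i>0$, and integers $0\le Q_i\le R_i<T$. The difference between two successive order dates is called a *gap*. It must lie in $[q_i,r_i]$, where $q_i=Q_i+1$ and $r_i=R_i+1$.

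We write $U=\max_iU_i$ and take $1/0=\infty$. The constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ in Sections 3 and 4 are absolute.

### 2.2 Mathematical formulation

Let $X_{it}$ be the quantity ordered from supplier $i$ in period $t$, let $Y_{it}$ indicate an order, and let $I_t$ be the inventory. The constraints of [4], written for each supplier, are:

$$I_t=I_{t-1}+\sum_{i}X_{it}-d_t\qquad 1\le t\le T\tag{1}$$
$$L_iY_{it}\le X_{it}\le U_iY_{it}\qquad 1\le t\le T\tag{2}$$
$$\sum_{t'=t}^{t+R_i}Y_{it'}\ge1\qquad 1\le t\le T-R_i\tag{3}$$
$$\sum_{t'=t}^{t+Q_i}Y_{it'}\le1\qquad 1\le t\le T-Q_i\tag{4}$$
$$Y_{it}\in\{0,1\}\qquad 1\le t\le T\tag{5}$$

A *plan* $(X,Y)$ satisfies (2)–(5). A *relaxed plan* $(x,y)$ satisfies (2)–(4) with $y\ge0$. Costs are considered in Corollary 2.

**Definition 1.** *Flexibility.* The contracts have flexibility $\varepsilon\in(0,1)$ if $r_i-q_i\ge\varepsilon r_i$ for all $i$.

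**Definition 2.** *Margins.* Let $0<\eta\le\frac12$ and $0\le\delta\le\frac12$. A relaxed plan has margins $(\eta,\delta)$ if, for each $i$:

- (3) and (4) hold with $Q_i,R_i$ replaced by integers $Q'_i,R'_i$ such that $Q_i+\eta(R_i-Q_i)\le Q'_i\le R'_i\le R_i-\eta(R_i-Q_i)$;
- $(1+\delta)L_iy_{it}\le x_{it}\le(1-\delta)U_iy_{it}$ for all $t$.

For given $Q'_i$ and $R'_i$, these are linear constraints.

**Definition 3.** *Deviation.* The deviation of a plan from a relaxed plan is
$$\max_{t\le T}\Big|\sum_{s\le t}\sum_i(X_{is}-x_{is})\Big|.$$

**Remark 1.** Suppose that the relaxed plan has no shortage and that the deviation is at most $B$. With $B$ additional units of opening stock, the plan has no shortage either. Its inventory exceeds the relaxed inventory by at most $2B$. This is the sense in which $B$ is a buffer.

## 3 A polynomial time rounding algorithm

We first choose the dates, in continuous time, and then the quantities. Suppliers with the same window are pooled. Each pool receives a random phase, which is renewed from time to time by letting its dates drift. Very different order frequencies are treated separately, from the slowest to the fastest. Finally, one supplier cancels the accumulated error.

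### 3.1 Calendars and pools

Time intervals have the form $(s,t]$.

**Definition 4.** *Calendars.* Let $0<a\le b$. A calendar for the window $[a,b]$ is a sequence of real dates $(t_j)_{j\in\mathbb Z}$ with $a\le t_{j+1}-t_j\le b$. A *fluid calendar* for $[a,b]$ is an atomless measure on $\mathbb R$ that gives mass at most 1 to every interval of length $a$, and at least 1 to every interval of length $b$.

Up to Theorem 1, we work under the following hypothesis, where $n\ge1$ is an integer and $\kappa\ge1$.

**(H)** Supplier $i$ has a weight $u_i\in(0,1]$ and a fluid calendar $\mu_i$ for a window $[a_i,b_i]$ with $b_i\le\kappa a_i$. For every $z>0$, the suppliers with $z\le a_i<2z$ have at most $n$ distinct windows.

Each delivery of supplier $i$ has weight $u_i$. Fix $0<\gamma\le\frac12$ and $0\le\delta\le\frac12$, and set
$$\Gamma=\min\{\sqrt n,1/\delta\},\qquad S=\lceil2\kappa/\gamma\rceil,\qquad N=n\log_2H,\qquad c=100\,\Gamma\log_2H,$$
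where $H\ge2$ is the least power of two such that
$$H\ge\max\{N,\ \kappa(S+2)(80c+3)\}.\tag{6}$$
Then $H=O((n\kappa/\gamma)^3)$ and $H\ge\max\{40,12/\gamma\}$.

For a fluid calendar $\mu$, let $F$ be its cumulative function with $F(0)=0$, and let $\tau(z)=\min\{t:F(t)\ge z\}$. Thus $F(\tau(z))=z$, and $\tau(z)\le t$ if and only if $z\le F(t)$. The first property is the usual threshold rounding (see, for example, [1]).

**Property 1.** *If $\mu$ is a fluid calendar for $[a,b]$, then $(\tau(j+\alpha))_{j\in\mathbb Z}$ is a calendar for $[a,b]$ for every real $\alpha$.*

*Proof.* We have $F(\tau(z)+b)\ge z+1$ and $F(\tau(z+1)-a)\ge z$. Hence $a\le\tau(z+1)-\tau(z)\le b$. □

The next property relies on the windows being dynamic.

**Property 2.** *Suppose moreover that $b\le\kappa a$. Let $t_j=\tau(j+\alpha)$ and $t'_j=\tau(j+\alpha')$, with $|\alpha-\alpha'|\le1$. For every time $s$, there is a calendar $(t''_j)$ for $[a-\gamma a/2,\ b+\gamma a/2]$ such that:*

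- *$t''_j$ lies between $t_j$ and $t'_j$;*
- *$\{j:t''_j\le t\}$ equals $\{j:t_j\le t\}$ for $t\le s$, and equals $\{j:t'_j\le t\}$ for $t\ge s+(S+2)b$.*

*Proof.* Let $j_0$ be the first index with $\min\{t_j,t'_j\}>s$. Put $t''_j=(1-\lambda_j)t_j+\lambda_jt'_j$, where $\lambda_j$ is $(j-j_0)/S$ truncated to $[0,1]$. A new gap is a convex combination of two gaps in $[a,b]$, plus $(\lambda_{j+1}-\lambda_j)(t'_{j+1}-t_{j+1})$. This last term has absolute value at most $b/S\le\gamma a/2$.

For $j_0\le j\le j_0+S$, the three dates $t_j,t'_j,t''_j$ lie in $(s,s+(S+2)b]$. This gives the second assertion. □

We call this a *transition* during $(s,s+(S+2)b]$. Transitions during disjoint intervals involve disjoint sets of indices, so they can be chained.

**Definition 5.** *Pools.* A pool $p$ consists of the suppliers that share one window. Number them $1,\dots,h$, and put $s_i=u_1+\dots+u_i$, $W=s_h$ and $\sigma_p=\sum_i u_i\mu_i$. Then $\sigma_p/W$ is a fluid calendar for that window. Let $F$ and $\tau$ be its functions. At *phase* $\theta\in[0,1]$, supplier $i$ delivers at the dates
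$$\tau\Big(j+\frac{s_{i-1}+\theta u_i}{W}\Big),\qquad j\in\mathbb Z.$$
The *error* $\xi_p(J,\theta)$ is the weight that the pool delivers in the interval $J$, minus $\sigma_p(J)$.

This is a randomized form of Homer's phasing [7]. A pool changes its phase by a transition of each of its suppliers.

**Property 3.** *The error of a pool on any interval is at most 2 in absolute value, even when the pool makes transitions. If $\theta$ is uniform on $[0,1]$, then*
$$\mathbb E\,\xi_p(J,\theta)=0,\qquad \mathbb E\,\xi_p(J,\theta)^2\le4\min\{1,\sigma_p(J)\}.$$

*Proof.* Give delivery $(i,j)$ the tile $[Wj+s_{i-1},Wj+s_i)$. The tiles partition $\mathbb R$, and their lengths are the weights.

At any phase, and during transitions, a delivery is dated at most $t$ if its tile ends at or before $WF(t)$. It is dated after $t$ if its tile starts after $WF(t)$. Only one tile is left undecided. Each endpoint of $J$ therefore contributes at most 1 to the error.

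For uniform $\theta$, the expected weight that a delivery contributes to $(s,t]$ is the length of its tile inside $(WF(s),WF(t)]$. The mean error is thus zero. Finally, $\xi_p\ge-\sigma_p(J)$, so $\mathbb E\xi_p^2\le2\,\mathbb E|\xi_p|=4\,\mathbb E\xi_p^-\le4\sigma_p(J)$. □

### 3.2 Suppliers with comparable frequencies

**Definition 6.** *Bands.* For $\beta\in\mathbb Z$, band $\beta$ consists of the suppliers with $H^\beta\le a_i<H^{\beta+1}$. It contains at most $N$ pools. For this band, the time axis is divided into *cells*, *stages* and *epochs*, all aligned at 0, of respective lengths
$$\ell_\beta=H^{\beta-1},\qquad D_\beta=H^{\beta+2},\qquad P_\beta=H^{\beta+3}.$$
A *grid interval* is a union of consecutive cells. We write $\sigma^\beta$ for the sum of $u_i\mu_i$ over the band, and $A^\beta(J)$ for the weight that the band delivers in $J$.

**Property 4.** *Suppose that some grid intervals of at most three cells are marked, and that any two of them are more than $2P_\beta$ apart. The suppliers of band $\beta$ can be given calendars for $[a_i-\gamma a_i/2,\ b_i+\gamma a_i/2]$ such that:*

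1. *$|A^\beta(J)-\sigma^\beta(J)|\le\delta\sigma^\beta(J)+c$ for every grid interval $J$ of length at most $D_\beta$;*
2. *$A^\beta(K)\ge\sigma^\beta(K)$ for every marked interval $K$.*

*Proof.* Call an epoch *frozen* if it meets a marked interval, and *free* otherwise. A maximal run of frozen epochs has at most two epochs and contains exactly one marked interval.

Number the pools, and attach a vector of phases $(\theta_p)$ to each pair of successive free epochs. During the $p$-th stage of a free epoch, pool $p$ makes a transition from its phase in the previous vector to its phase in the next one. By (6), there are enough stages and they are long enough. No phase changes in a frozen epoch. Each vector is therefore used during at most four consecutive epochs.

We require two conditions of each vector.

**(a)** For every set $G$ of consecutive pool numbers and every grid interval $J$ in these epochs,
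$$\Big|\sum_{p\in G}\xi_p(J,\theta_p)\Big|\le\delta\sum_{p\in G}\sigma_p(J)+49\,\Gamma\log_2H+2.$$

**(b)** If these epochs contain a marked interval $K$, then $\sum_p\xi_p(K,\theta_p)\ge0$.

Condition (b) gives assertion 2. For assertion 1, note that $J$ meets at most two stages. At most two pools are thus in transition during $J$, and they contribute at most 4. The other pools form at most two sets $G$, each of which uses a single vector throughout $J$. The total error is at most $\delta\sigma^\beta(J)+98\,\Gamma\log_2H+8\le\delta\sigma^\beta(J)+c$.

It remains to find such a vector. If there is a marked interval $K$, let $\zeta\ge0$ be the largest value of $\xi_p(K,\theta)$ over all $p$ and $\theta$. Fix the phase of one pool so that it attains $\zeta$. Draw all phases that are not fixed independently and uniformly.

The sum $Z$ of the random errors on $K$ has mean zero and is at most $(N-1)\zeta$. If $\zeta=0$, then $Z=0$ almost surely. Otherwise, Markov's inequality for $(N-1)\zeta-Z$ gives $\Pr(Z\ge-\zeta)\ge1/N$. So (b) holds with probability at least $1/N$.

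Now fix $G$ and $J$. Put $V=\min\{N,\sum_{p\in G}\sigma_p(J)\}$ and $\lambda=1/(4\Gamma)$, and let $Z'$ be the sum of the errors on $J$ of the random pools in $G$. Property 3 and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give $\mathbb E e^{\pm\lambda Z'}\le e^{4\lambda^2V}$. Hence
$$\Pr\big(|Z'|>V/\Gamma+48\,\Gamma\ln H\big)\le2H^{-12}.$$
If $\Gamma=1/\delta$, then $V/\Gamma\le\delta\sum_{p\in G}\sigma_p(J)$. If $\Gamma=\sqrt n$, then $V/\Gamma\le\Gamma\log_2H$. The fixed pool adds at most 2.

There are at most $N^2$ sets $G$ and $10H^8$ intervals $J$. So (a) fails with probability at most $20N^2H^{-4}\le1/(2N)$. Both conditions hold with probability at least $1/(2N)$. □

### 3.3 Suppliers with arbitrary frequencies

Adding up the errors of the bands would give a bound that grows with their number. To avoid this, we treat the dates of Property 4 as provisional. An excess of deliveries can later be spread over its cell. A lack of deliveries cannot be spread, and the marked intervals serve to keep such deficits from piling up.

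**Definition 7.** *Blocks and targets.* The blocks of a band are its marked intervals and its remaining cells. A target for a block $K$ of band $\beta$ is an atomless measure $\pi_K$ on $K$ of total mass $A^\beta(K)$.

**Property 5.** *Suppose that all suppliers lie in bands $\beta\ge\beta_0$, and let $\sigma=\sum_iu_i\mu_i$. One can choose marked intervals, calendars as in Property 4, and targets for the blocks that meet $(0,T]$, so that the sum $\pi$ of the targets satisfies*
$$|\pi(J)-\sigma(J)|\le\delta\sigma(J)+40c$$
*for every interval $J\subseteq(0,T]$ of length at most $D_{\beta_0}$.*

*Proof.* We first define the targets, once the calendars of a band are known. For a block $K$, write $A=A^\beta(K)$ and $M=\sigma^\beta(K)$. Choose $g\in[1-\delta,1+\delta]$ to minimize $|A-gM|$. By Property 4, $|A-gM|\le c$, and $A\ge gM$ if $K$ is marked.

- If $A\ge gM$, the target is $g\sigma^\beta|_K$ plus a uniform measure on $K$ of mass $A-gM$, called the *surplus*.
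- If $A<gM$, the target is $(A/M)\sigma^\beta|_K$. The measure $(g-A/M)\sigma^\beta|_K$ is called the *deficit*.

In both cases, the target is $g\sigma^\beta|_K$ plus the surplus minus the deficit.

Split the bands $\beta\ge\beta_0$ according to $\beta$ modulo 5. It suffices to obtain the bound with $8c$ for each of the five classes. We treat the bands of a class in decreasing order, including the empty ones, and maintain this invariant:

> After band $\beta$, the sum of all deficits so far has mass at most $4c$ on any two adjacent cells of band $\beta$.

Let $\Delta$ be the sum of the deficits just before band $\beta$ is treated. By the invariant, $\Delta$ has mass at most $4c$ on any interval of length $\ell_{\beta+5}=HP_\beta$. Call a pair of adjacent cells of band $\beta$ *heavy* if its $\Delta$-mass exceeds $2c$. No interval of length $HP_\beta$ contains two disjoint heavy pairs. Consequently, the components of the union of the heavy pairs have at most three cells and are more than $2P_\beta$ apart.

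Mark these components and apply Property 4. A heavy pair receives no new deficit. Any other pair had mass at most $2c$ and receives at most $2c$. The invariant is preserved.

Let $\beta_1$ be the lowest band of the class. For this band, $J$ consists of a union of whole blocks and at most two parts of blocks. On the union, the targets have the same mass as the deliveries, so Property 4 applies. On each of the two parts, the surplus or deficit is at most $c$. This band thus contributes at most $\delta\sigma^{\beta_1}(J)+3c$.

For each higher band, the factors $g$ contribute at most $\delta\sigma^\beta(J)$. By the invariant, the deficits of all higher bands together have mass at most $4c$ on $J$. Their surpluses have mass at most $\sum_{\beta\ge\beta_1+5}cD_{\beta_1}/\ell_\beta\le c$ on $J$. The total is $8c$ beyond the $\delta$ terms. □

The final dates come from the classical fact that the non-preemptive earliest deadline rule loses at most one processing time (see Potts [13]).

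**Property 6.** *Each delivery in a block with a target can be given a new date in the closure of that block, so that, for every $t$, the weight of these deliveries dated at most $t$ lies in $[\Pi(t),\Pi(t)+1]$. Here $\Pi(t)=\pi((-\infty,t])$.*

*Proof.* View a delivery in the block $(s,t]$ as a job with release date $\Pi(s)$, deadline $\Pi(t)$, and processing time equal to its weight. The jobs whose release date and deadline lie in $[z,z']$ have total weight at most $z'-z$, because their targets are supported in $\Pi^{-1}([z,z'])$.

Run one machine from time 0, always starting a released job of earliest deadline. Let $M$ be the total weight. For $z<M$, the bound above shows that the jobs released after $z$ weigh less than $M-z$. So the machine is never idle before $M$.

Consider a job with deadline $z'$. If no earlier job has a larger deadline, it finishes by $z'$. Otherwise, let $z$ be the start of the last earlier job with a larger deadline. The subsequent jobs, up to the one considered, are released after $z$ and have deadlines at most $z'$. So it finishes by $z+1+(z'-z)=z'+1$.

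For a job $e$, let $z_e$ be the minimum of its start and its deadline. The job is processed within $[z_e,z_e+1]$. Choose its date $t_e$ in the closed block with $\Pi(t_e)=z_e$. Jobs with $t_e\le t$ are then processed within $[0,\Pi(t)+1]$, and the others within $[\Pi(t),M]$. Since there is no idle time, the claim follows. □

**Theorem 1.** *Under (H), let $\sigma=\sum_iu_i\mu_i$. The suppliers can be given calendars for $[a_i-\gamma a_i,\ b_i+\gamma a_i]$ such that the weight $A(J)$ delivered in any interval $J\subseteq(0,T]$ satisfies*
$$|A(J)-\sigma(J)|\le\delta\sigma(J)+O\!\left(\min\{\sqrt n,1/\delta\}\,\log\frac{n\kappa}{\gamma}\right).$$

*Proof.* Split the suppliers by weight into the classes $(2^{-l-1},2^{-l}]$, $l\ge0$. After rescaling each class, the additive errors form a geometric series. We may therefore assume that all weights exceed $\frac12$.

Set aside a supplier with the smallest $a_i$. Call it supplier 0, and let $\beta_0$ be its band. Apply Properties 5 and 6 to the other suppliers. A date moves by at most $3\ell_\beta\le3a_i/H$, so a gap changes by at most $6a_i/H\le\gamma a_i/2$. Deliveries in blocks without a target keep their dates, which lie outside $(0,T]$. With primes denoting totals over these suppliers,
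$$|A'(J)-\sigma'(J)|\le\delta\sigma'(J)+40c+1\tag{7}$$
for every $J\subseteq(0,T]$ of length at most $D_{\beta_0}$.

Let $K_1,K_2,\dots$ be the stages of band $\beta_0$ contained in $(0,T]$. By (7), we can write $A'(K_l)-\sigma'(K_l)=e_l+\psi_l$, with $|e_l|\le\delta\sigma'(K_l)$ and $|\psi_l|\le40c+1$. Put $z_0=0$ and
$$z_l=-\big\lfloor(\psi_1+\dots+\psi_l)/u_0\big\rfloor.$$
Then $|z_l-z_{l-1}|\le80c+3$.

Let $F$ and $\tau$ be the functions of $\mu_0$. During $K_l$, supplier 0 passes from the calendar $(\tau(j-z_{l-1}))_j$ to $(\tau(j-z_l))_j$ by $|z_l-z_{l-1}|$ unit transitions. These fit in the stage by (6). For $t$ in $K_l$ or in the following stage, the index of its last delivery up to $t$ is $F(t)+z_l+O(c)$.

Any interval $J\subseteq(0,T]$ consists of whole stages and at most two shorter pieces. Up to $O(c)$, the error of supplier 0 on $J$ cancels the sum of the $\psi_l$ over the whole stages. The two pieces are covered by (7). The total error is at most $\delta\sigma(J)+O(c)$. □

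### 3.4 From calendars to plans

**Theorem 2.** *Suppose that the contracts have flexibility $\varepsilon$ and that the ratios $L_i/U_i$ take at most $k$ values. For every relaxed plan with margins $(\eta,\delta)$, there is a plan whose deviation from it is*
$$O\!\left(k\,U\,\min\Big\{\frac1{\eta\sqrt\varepsilon},\frac1\delta\Big\}\log\frac2{\eta\varepsilon}\right).\tag{8}$$
*For rational data, Algorithm 1 always returns such a plan, in expected polynomial time.*

*Proof.* We treat each value of the ratio separately and add the deviations. So assume that $L_i=\rho U_i$ for all $i$. Scale so that $U=1$, and take $u_i=U_i$.

*Fluid calendars.* Extend $y_{it}$ to all $t\in\mathbb Z$, going outwards from the horizon. Each new period receives the value that makes the outermost $Q'_i+1$ values sum to 1. This value is nonnegative, and the window inequalities for $Q'_i,R'_i$ then hold on all of $\mathbb Z$. Let $\mu_i$ have density $y_{it}$ on $(t-1,t]$. By linear interpolation, $\mu_i$ is a fluid calendar for $[Q'_i+1,R'_i+1]$.

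*Rounded windows.* Let $w_i=r_i-q_i$, and let $g_i\in\{2^l:l\in\mathbb Z\}$ satisfy $\eta w_i/4<g_i\le\eta w_i/2$. Round $q_i+\eta w_i$ down to a multiple $a_i$ of $g_i$, and round $r_i-\eta w_i$ up to a multiple $b_i$ of $g_i$. Then $\mu_i$ is a fluid calendar for $[a_i,b_i]$, and
$$q_i+\eta w_i/2\le a_i\le b_i\le r_i-\eta w_i/2.$$
In particular $a_i\ge\eta r_i/2$, so we may take $\kappa=2/\eta$. With $\gamma=\eta\varepsilon/2$, we have $\gamma a_i\le\eta w_i/2$. Hence $[a_i-\gamma a_i,\ b_i+\gamma a_i]\subseteq[q_i,r_i]$.

If $z\le a_i<2z$, then $\eta\varepsilon z/4<g_i<2z$. For a given $g_i$, there are at most $3z/g_i$ choices of $a_i$, and then at most $5/\eta$ choices of $b_i$. Summing over the powers of two, (H) holds with $n=\lceil120/(\eta^2\varepsilon)\rceil$.

*Order periods.* Apply Theorem 1, and put $Y_{it}=1$ when supplier $i$ has a date in $(t-1,t]$. Since $q_i\ge1$ and $r_i$ are integers, rounding the dates up keeps the gaps in $[q_i,r_i]$. So (3)–(5) hold.

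*Quantities.* Let $A_t=\sum_iU_iY_{it}$ and $x_t=\sum_ix_{it}$, and let $B$ be the additive term of Theorem 1. For a set $J$ of consecutive periods, write $A(J)$ and $x(J)$ for the sums over $J$. The margins give $\rho(1+\delta)\sigma(J)\le x(J)\le(1-\delta)\sigma(J)$. Therefore
$$\rho A(J)-B\le x(J)\le A(J)+B.\tag{9}$$

Starting from $E_0=0$, let $X_t$ be the point of $[\rho A_t,A_t]$ nearest to $x_t-E_{t-1}$, and put $E_t=E_{t-1}+X_t-x_t$. Share $X_t$ among the suppliers with $Y_{it}=1$, in proportion to $U_i$. Then (2) holds.

Suppose that $E_t>0$, and let $s<t$ be the last index with $E_s\le0$. In every period $t'\in(s,t]$ we have $E_{t'}>0$, which forces $X_{t'}=\rho A_{t'}$. By (9), $E_t\le B$. Symmetrically, $E_t\ge-B$. This proves (8).

*Running time.* Since the window bounds are integers, we may assume $\varepsilon,\eta\ge1/T$. Then $H$ is polynomial in $T$. As $1\le a_i\le T$, only polynomially many cells, phase vectors and deliveries affect $(0,T]$.

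Over four epochs, the errors of a pool on grid intervals are step functions of its phase, with at most one breakpoint per cell endpoint. A phase can thus be sampled by choosing a piece with probability equal to its length and taking its midpoint. Conditions (a) and (b) can be checked in polynomial time, and each vector needs at most $2N$ trials on average. All other steps are rational computations of polynomial size on piecewise linear functions. □

**Algorithm 1** DTW-ROUND

> **for** each value of $L_i/U_i$ **do**
> 1. Build the fluid calendars and round the windows.
> 2. In each weight class, set aside the fastest supplier, and group the others into pools and bands.
> 3. From slow bands to fast bands, mark the heavy pairs, draw the phases and compute the targets (Properties 4 and 5).
> 4. Fix the dates by the earliest deadline rule (Property 6).
> 5. Let each supplier set aside cancel the accumulated error of its class.
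> 6. Round the dates up and choose the quantities period by period.
>
> **end for**

A margin on the MOQ removes the assumption on the ratios.

**Corollary 1.** *Consider contracts of flexibility $\varepsilon$, with arbitrary $L_i$ and $U_i$, and a relaxed plan with margins $(\eta,0)$. Put $\Lambda=\log(2/(\eta\varepsilon))$.*

1. *If $x_{it}\ge\min\{U_i,L_i+\eta U_i\}\,y_{it}$ for all $i,t$, it can be rounded with deviation $O(U\eta^{-2}\varepsilon^{-1/2}\Lambda)$.*
2. *If $(L_i+\eta U_i)y_{it}\le x_{it}\le(1-\eta)U_iy_{it}$ for all $i,t$, it can be rounded with deviation $O(U\eta^{-2}\Lambda)$.*

*Proof.* Raise each ratio $L_i/U_i$ to the next multiple of $\eta/2$, or to 1 if that is smaller. This tightens the contracts and gives $k=O(1/\eta)$. Apply Theorem 2 with $\delta=0$ in the first case and $\delta=\eta/2$ in the second. □

**Corollary 2.** *Suppose that an order of size $X$ from supplier $i$ costs $f_iU_i+v_iX$, with $f_i,v_i\ge0$. Assume flexibility $\varepsilon$, and assume that the triples $(L_i/U_i,f_i,v_i)$ take at most $k$ values. Let $B$ be the bound (8) with $\delta=0$. Any relaxed plan with margins $(\eta,0)$ can be rounded with deviation at most $B$, while its purchasing cost over the whole horizon increases by at most $B\max_i(f_i+v_i)$.*

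*Proof.* Treat each triple separately. In each group, both $\sum_{i,t}U_iY_{it}$ and $\sum_{i,t}X_{it}$ are within $B/k$ of their relaxed values, by Theorem 1 and the proof of Theorem 2. These two totals determine the cost of the group. □

## 4 Lower bounds when the demand is constant

**Definition 8.** *Steady instances.* Let $0<\varepsilon\le\frac18$ and $0\le\delta\le\frac12$, and let $p_1,\dots,p_m\ge1/\varepsilon$ be integers, called *cycles*. The steady instance has
$$q_i=p_i-\lceil\varepsilon p_i\rceil,\quad r_i=p_i+\lceil\varepsilon p_i\rceil,\quad L_i=\frac1{1+\delta},\quad U_i=\frac1{1-\delta},\quad d_t=\sum_i\frac1{p_i}.$$

These contracts have flexibility $\varepsilon$, with $k=1$ and $U\le2$. The relaxed plan $x_{it}=y_{it}=1/p_i$ has margins $(\frac12,\delta)$ and needs no stock at all. The deviation of a plan from it is $\max_t|I_t-I_0|$. A lower bound on the deviation is therefore a lower bound on the storage space of every plan without shortage. In any plan, the gaps of supplier $i$ lie within $2\varepsilon p_i$ of $p_i$, and the order sizes lie within $2\delta$ of 1.

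**Property 7.** *Let $G_i=\alpha_i+(1+5^{-i})\mathbb Z$ for $i=1,\dots,m$, with arbitrary real $\alpha_i$. Every closed interval of length $2\cdot5^m$ contains an integer at distance at least $\frac14$ from every $G_i$.*

*Proof.* For an integer $t$, the number $(t-\alpha_i)/(1+5^{-i})$ is congruent modulo 1 to $\alpha'_i-t/(5^i+1)$, where $\alpha'_i$ does not depend on $t$. It suffices to keep the latter expression at distance at least $\frac14$ from $\mathbb Z$.

The real $t$ that do so form closed intervals of length $(5^i+1)/2$, repeated with period $5^i+1$. Every closed interval of length $3(5^i+1)/2$ contains one of them. We have $2\cdot5^m\ge3(5^m+1)/2$ and $5^{i+1}+1\ge3(5^i+1)$. So nested intervals can be chosen for $i=m,m-1,\dots,1$. The last one has length 3 and contains an integer. □

**Property 8.** *If $5^m\le1/(100\varepsilon)$, there is a steady instance with $m$ suppliers in which every plan has deviation at least $m/10$.*

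*Proof.* Take $M=8\cdot5^m\lceil1/\varepsilon\rceil$ periods as the unit of time. Let $p_i=(1+5^{-i})M$ and $T=3\cdot5^mM$, and anchor $G_i$ at the first order of supplier $i$.

Each gap differs from $p_i$ by at most $4\varepsilon$ times its own length. So every order of supplier $i$ lies within $12\varepsilon5^m<\frac18$ units of $G_i$. Property 7 gives an integer $t\in[1,1+2\cdot5^m]$ such that no order falls in $(t-\frac18,t+\frac18]$. The demand in this interval is at least $\frac14\cdot\frac56m\ge m/5$, and the inventory falls by that amount. □

The square root comes from a second moment argument in the spirit of Roth [15]. Here the order dates may drift, so the test function must follow them. We use the following inequality of Montgomery and Vaughan [11]. If the real numbers $\nu_i$ are pairwise at least $s>0$ apart, then for all complex vectors $x,y$,
$$\Big|\sum_{i\ne l}\frac{x_i\overline{y_l}}{\nu_i-\nu_l}\Big|\le\frac\pi s\,\|x\|_2\|y\|_2.\tag{10}$$
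They state it for $x=y$. The general case follows because the matrix is real and skew-symmetric, hence normal.

**Property 9.** *There is an absolute constant $c_1\in(0,1)$ such that, if $1\le m\le c_1\min\{1/\varepsilon,1/\delta^2\}$, there is a steady instance with $m$ suppliers in which the deviation $B$ of every plan satisfies $B+1=\Omega(\sqrt m)$.*

*Proof.* Let $M=\lceil1/\varepsilon\rceil$ and $p_i=(2m+i)M$. Take $3mM$ periods as the unit of time, and let the horizon be $M$ units. The nominal frequencies $\nu_i=3m/(2m+i)$ lie in $[1,\frac32]$ and are at least $1/(3m)$ apart. Note that $m\le M$ and $\varepsilon M\le2$. Integrals without limits are over $(0,M]$.

Let $t_{ij}$ be the order dates of supplier $i$, extended outside the horizon by gaps of $r_i$ periods. Let $\varphi_i$ be linear between these dates, with $\varphi_i(t_{ij})=j$. Then $\varphi_i'=\nu_i+O(\varepsilon)$. With $e(x)=\exp(2\pi\sqrt{-1}\,x)$, put
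$$w_i=e(\varphi_i),\qquad Z=\sum_iw_i.$$
Let $E(t)$ be the quantity ordered in $(0,t]$, minus $t\sum_i\nu_i$. The demand of one period is at most 1, so $|E|\le B+1$. We estimate $\int\overline Z\,dE$ in two ways.

*Step 1: near orthogonality.* For constants $x_i,y_i\in[0,\frac32]$, we claim that
$$\int\Big(\sum_ix_iw_i\Big)\overline{\Big(\sum_ly_lw_l\Big)}\,dt=M\sum_ix_iy_i+O(m^2).\tag{11}$$
Let $h=\sum_{i\ne l}x_iy_lw_i\overline{w_l}/(\nu_i-\nu_l)$. By (10), $|h|=O(m^2)$. The derivative $h'/(2\pi\sqrt{-1})$ equals $\sum_{i\ne l}x_iy_lw_i\overline{w_l}$ plus two sums of the form (10). In each of these two sums, one of the vectors carries the factors $\varphi'_i-\nu_i$, so both sums are $O(\varepsilon m^2)$. Integrating gives (11).

Since $\sum_i\varphi_i'w_i=\sum_i\nu_iw_i+O(\varepsilon m)$, equation (11) and the Cauchy–Schwarz inequality give
$$\int(|Z|+|Z'|)\,dt=O(M\sqrt m),\qquad \int\Big(\sum_i\varphi_i'w_i\Big)\overline Z\,dt=M\sum_i\nu_i+O(m^2).\tag{12}$$

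*Step 2: sums over the order dates.* Let $S_{il}=\sum_j\overline{w_l(t_{ij})}$, where the sum is over the $O(M)$ dates in the horizon. Put $\omega=\nu_l/\nu_i\in[\frac23,\frac32]$. Between $t_{ij}$ and $t_{i,j+1}$, with $s=\varphi_i(t)-j$, we have
$$\overline{w_l(t)}=\overline{w_l(t_{ij})}\,e(-\omega s)+O(\varepsilon).\tag{13}$$
Taking $s=1$ and summing over $j$ gives $(1-e(-\omega))S_{il}=O(1)$. As $|1-\omega|\le\frac12$, it follows that $|1-\omega|\,|S_{il}|=O(1)$. Multiplying (13) by $\varphi_i'w_i$ and integrating gives
$$\int\varphi_i'w_i\overline{w_l}\,dt=S_{il}\int_0^1e((1-\omega)s)\,ds+O(1)=S_{il}+O(1).$$
Summing over $i$ and $l$ and using (12), we get
$$\sum_{i,j}\overline{Z(t_{ij})}=M\sum_i\nu_i+O(m^2).$$

*Step 3: order sizes and demand.* The dates of one supplier are at least $\frac12$ apart. Hence $\sum_j|Z(t_{ij})|=O(\int(|Z|+|Z'|)\,dt)=O(M\sqrt m)$. Replacing unit orders by the true sizes thus changes the last display by $O(\delta m^{3/2}M)$.

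Also, $\nu_l\int w_l\,dt=\int\varphi_l'w_l\,dt+O(\varepsilon M)=O(1)$. So the demand contributes $O(m^2)$ to $\int\overline Z\,dE$. If $c_1$ is small enough, we obtain
$$\Big|\int\overline Z\,dE\Big|\ge mM-O(m^2+\delta m^{3/2}M)\ge\frac{mM}2.$$
On the other hand, integration by parts and (12) bound the same quantity by
$$(B+1)\Big(2m+\int|Z'|\,dt\Big)=O\big((B+1)M\sqrt m\big).$$
Comparing the two estimates proves the property. □

**Theorem 3.** *For every sufficiently small $\varepsilon>0$ and every $\delta\in[0,\frac12]$, there is an instance with flexibility $\varepsilon$, a single ratio $L_i/U_i$ and constant demand, with the following properties. A relaxed plan with margins $(\frac12,\delta)$ meets the demand without stock. Yet every plan satisfies*
$$\max_t|I_t-I_0|=\Omega\!\left(U\max\Big\{\min\Big\{\frac1{\sqrt\varepsilon},\frac1\delta\Big\},\ \log\frac1\varepsilon\Big\}\right).$$
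*Both $m$ and $T$ are polynomial in $1/\varepsilon$.*

*Proof.* Take the largest admissible $m$ in Properties 8 and 9, and keep the instance with the larger bound. When $\min\{\varepsilon^{-1/2},1/\delta\}$ is below an absolute constant, Property 8 alone suffices. □

We finally show that the time margin cannot be dropped, and that static windows cannot take the place of dynamic ones.

**Theorem 4.** *For each $m$, let $M=8\cdot5^m$, $p_i=(1+5^{-i})M$ and $d_t=\sum_i1/p_i$. If $T$ is large enough in terms of $m$, then $\max_t|I_t-I_0|\ge m/10$ in each of the following cases.*

1. *(Static windows.) Every order of supplier $i$ lies within $p_i/10$ of a progression $\alpha_i+p_i\mathbb Z$. The offsets $\alpha_i$ and the order sizes are arbitrary.*
2. *(No time margin.) The orders form a plan for $q_i=p_i$, $r_i=2p_i$ and $L_i=U_i=1$. Here the flexibility is $\frac12$, and the relaxed plan $x_{it}=y_{it}=1/p_i$ needs no stock.*

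*Proof.* In case 1, we have $p_i/10<M/8$, so the last part of the proof of Property 8 applies.

In case 2, suppose that the bound fails, and let $n_i$ be the number of orders of supplier $i$. Then $n_i\le T/p_i+1$ for all $i$, and $\sum_in_i\ge\sum_iT/p_i-m/10$. Hence $n_i\ge T/p_i-2m$. The total excess of the gaps of supplier $i$ over $p_i$ is therefore at most $T-(n_i-1)p_i\le(2m+1)p_i$.

Gaps are integers, so the number of gaps different from $p_i$ is bounded independently of $T$. For large $T$, there is a stretch of $3\cdot5^mM$ periods on which all suppliers are exactly periodic. Property 7 again gives a fall of at least $m/5$ in the inventory, a contradiction. □

For the same cycles and demand, and large $m$, unit orders with dynamic windows of $\pm1\%$ need only an absolute constant buffer, by Theorem 2.

## 5 Conclusion

We have bounded the stock that stability contracts add to a relaxed plan with a time margin. For fixed $\eta$ and $k$, the worst-case buffer is $\min\{\varepsilon^{-1/2},\delta^{-1}\}$ times the largest capacity, up to a factor $O(\log(2/\varepsilon))$. It depends neither on the number of suppliers nor on the horizon. Freedom in order sizes reduces the buffer to $\Theta(\log(2/\varepsilon))$, but cannot replace the freedom to let the dates drift.

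The bounds are asymptotic, and the constants have not been optimized. The logarithmic gap for small $\delta$ remains open, as does the need for the factor $k$ when there is no margin on the MOQ. The algorithm also uses the relaxed plan in advance, and it would be useful to know how short a forecast suffices for the same guarantee.
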